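# Optimal control of stochastic Volterra equations beyond the structure condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted control problems for Volterra equations with a completely monotone kernel and additive Gaussian noise. The cost is quadratic in the control and smooth, but not convex, in the state. It may depend on time and contain a terminal term. We do not assume the structure condition, by which the control acts through the noise. For scalar linear equations, the optimal control is unique and the value function is differentiable for every such cost if and only if some nonzero response to the noise is an excessive function for the control energy. For fractional noise this means $H\ge 1/2$. For thermal noise, and for $H>1/2$, the positive result extends to nonincreasing nonlinear drifts. For stationary costs we then solve the Hamilton–Jacobi–Bellman equation and construct the optimal feedback. In dimension two or more, for a class of linear systems with long-memory noise, differentiability for every cost forces the structure condition.

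## 1. Introduction

This paper concerns the optimal control, over an infinite horizon, of the stochastic Volterra equation in $\mathbb R^d$
$$
\begin{cases}
b\,u'(t)+\dfrac{d}{dt}\displaystyle\int_{-\infty}^t a(t-s)u(s)\,ds=Au(t)+f(u(t))+\gamma(t)+\eta(t),&t>0,\\
u(t)=u_0(t),&t\le0.
\end{cases}\tag{1.1}
$$
Here $a$ is completely monotone, $b\ge0$, $A\le0$ is a diagonal matrix, $\gamma$ is the control and $\eta$ is a Gaussian noise, in general coloured. The choice $a=0$, $b=1$ gives a differential equation. We minimize
$$
\mathbb J=\mathbb E\Big[\int_0^\infty e^{-\lambda t}\Big(\ell(t,u(t))+\tfrac12|\gamma(t)|^2\Big)dt+\Phi(u(T))\Big],\tag{1.2}
$$
where $\lambda>0$ is arbitrary and $\ell,\Phi$ need not be convex.

Mastrogiacomo [13] treats a stationary problem for (1.1) in a Hilbert space when the forcing has the form $g[r(u,\gamma)+\dot W]$, and attributes this *structure condition* to the method. The condition excludes a natural noise for (1.1). By the fluctuation–dissipation relation, a medium with friction kernel $a$ exerts a thermal force whose covariance is proportional to $a(|t-s|)$. For $a(t)=t^{-\alpha}$ this is fractional noise with Hurst index $H=1-\alpha/2$.

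Let $K$ and $Q$ be the responses of the linear part of (1.1) to an impulse of the control and of the Wiener process that generates $\eta$. The structure condition says that $K=Qr$ for a constant matrix $r$. After a Markovian lift, the stationary Hamilton–Jacobi–Bellman equation reads
$$
\lambda V=\mathcal LV+\ell-\tfrac12|\langle\nabla V,K\rangle|^2,\tag{HJB}
$$
where $\mathcal L$ generates the uncontrolled process. This equation is of second order only in the directions $Q$, while the feedback requires a derivative in the direction $K$. Without noise, a nonconvex cost can produce several optimal controls and a corner of $V$. We ask which noises prevent this. Under the assumptions of Section 2 we prove the following.

* **A sharp criterion** (Theorem 7.1). Let $d=1$ and $f=0$. Uniqueness of the optimal control and differentiability of $V$ hold for all costs exactly when some $Qr\neq0$ is excessive for the Green function $G(t,s)=\int_0^{t\wedge s}e^{\lambda x}K(t-x)K(s-x)\,dx$. Fractional noise has this property exactly when $H\ge1/2$. Thus the smoother noises regularize the problem and the rougher ones do not.
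* **Synthesis without the structure condition** (Theorems 5.3 and 8.1). Let $d=1$, let $f$ be nonincreasing, and let the noise be thermal or fractional with $H>1/2$. The optimal control is unique and $V$ is $C^1$. For stationary costs, $V$ is a mild solution of (HJB) and the closed loop equation has a unique square integrable strong solution.
* **An obstruction for systems** (Theorem 7.2). Let $d\ge2$ and $f=0$. Suppose that the diagonal entries of $K$ are comparable and vanish at infinity, and that $Q$ is analytic and has long memory. If the structure condition fails, then $V$ has a corner for some cost.

Our counterexamples have a time-dependent quadratic running cost and a smooth terminal cost. We do not settle whether a time-independent running cost alone can produce the corner.

The positive result rests on two facts. Optimal scalar trajectories can be ordered, and any two of them have the same sensitivity to the noise. For an excessive $Qr$, these facts are compatible only if the trajectories coincide. For the negative results we choose the quadratic cost so that the problem reduces to a Burgers equation whose viscosity vanishes at the initial time.

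The backward equation method [3, 4, 8, 13] and the weak formulation [19] rely on the structure condition. In the Volterra equation of Bolli and de Feo [2], control and noise also share one kernel. Partial smoothing [10] replaces the condition by a quantitative range inclusion. Linear-quadratic Volterra problems are solved in [1], and necessary conditions for fractional noise are given in [11]. To our knowledge, none of these works decides uniqueness or differentiability for (1.1) with coloured noise and a nonconvex running cost.

We borrow several ideas. The lattice argument goes back to Topkis [16]; see [5] for a use in stochastic control. Lemma 3.1 is a form of Vigon's observation on Wiener–Hopf factors with decreasing Lévy densities [18]. Proposition 4.2 is a version of the known differentiability of finite-dimensional value functions along the noise [6]. Forward curves are used as states in [17].

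Section 2 contains the assumptions, Section 3 the potential theory of the control energy, and Section 4 the optimality conditions. Section 5 proves the positive results. Section 6 constructs corners, and Section 7 derives the necessary conditions and gives examples. Section 8 treats (HJB) and the synthesis.

## 2. Notations and main assumptions

Let $W$ be an $m$-dimensional Wiener process on the canonical space, with augmented filtration $(\mathcal F_t)$. Kernels vanish on $(-\infty,0]$, the sign $*$ denotes convolution on the half-line, and a hat denotes the Laplace transform. We write
$$
\mathcal H=L^2((0,\infty),e^{-\lambda t}dt;\mathbb R^d),\qquad \rho=e^{-\lambda t}dt+\delta_T,\qquad \mathcal X=L^2(\rho;\mathbb R^d),
$$
with norms $\|\cdot\|$ and $\|\cdot\|_\rho$. The set $\mathcal A$ of controls consists of the progressively measurable elements of $L^2(\Omega;\mathcal H)$.

**Hypothesis 2.1.**

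1. The kernel $a(t)=\int_{[0,\infty)}e^{-\kappa t}\nu(d\kappa)$, with $\nu\ge0$, is locally integrable. Either $b>0$ or $a(0+)=\infty$. Moreover $A=-\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $\mu_j\ge0$.
2. Put $\varphi(z)=bz+z\hat a(z)$ and define $K=\operatorname{diag}(K_j)$ by $\hat K_j=1/(\varphi+\mu_j)$. Then $K\in L^2(0,1)$.
3. The kernel $Q:(0,\infty)\to\mathbb R^{d\times m}$ is locally Lipschitz and its columns lie in $\mathcal H$.
4. If $d=1$, then $f\in C^1(\mathbb R)$ and $f'$ is bounded and nonpositive. If $d\ge2$, then $f=0$.

Since $\varphi+\mu_j$ is an unbounded complete Bernstein function, $K_j$ exists and is positive and completely monotone [15, Theorem 7.3]. Hence $e^{-\lambda t/2}K\in L^1\cap L^2$. For $b=0$ and $a(t)=t^{-\alpha}$, item 2 means $\alpha>1/2$, as in [13].

We understand (1.1) in the integrated form
$$
u=y+N+K*(f(u)+\gamma),\qquad N(t)=\int_0^tQ(t-s)\,dW(s).\tag{2.1}
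$$
The datum $y\in\mathcal X$ collects the effect of $u_0$ and of the noise before time $0$. If the remaining noise is $\frac d{dt}\int_0^tk(t-s)\,dW(s)$, then $Q=(K*k)'$. Note that $N\in L^2(\Omega;\mathcal X)$.

We redefine $\ell(T,\cdot)=\Phi$, so that the state cost in (1.2) is $\int\ell(t,u(t))\rho(dt)$.

**Hypothesis 2.2** (admissible costs). The function $\ell$ is measurable in $t$ and $C^1$ in $u$. Its gradient $\nabla\ell$ is Lipschitz in $u$ uniformly in $t$, and $\ell(\cdot,0)$, $\nabla\ell(\cdot,0)$ are bounded. There are $c_0,C>0$ such that
$$
\tfrac12\|\gamma\|^2+\int\ell(t,u)\,d\rho\ge c_0\|\gamma\|^2-C(1+\|z\|_\rho^2)
$$
whenever $\gamma\in\mathcal H$, $z\in\mathcal X$ and $u=z+K*(f(u)+\gamma)$.

The last condition holds, for instance, if $\ell$ is bounded below. The date $T$ is part of the cost. The value function is $V(y)=\inf_{\gamma\in\mathcal A}\mathbb J$.

## 3. The analytical setting

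The operator $\mathcal Kv=K*v$ is bounded and injective from $\mathcal H$ to $\mathcal X$. Its range $\mathcal D$ consists of continuous functions. Let $L:\mathcal D\to\mathcal H$ be its inverse, and call $\mathcal E(X)=\|LX\|^2$ the *energy* of $X$. The operator $\mathbf G=\mathcal K\mathcal K^*$ on $\mathcal X$ has the continuous kernel
$$
G(t,s)=\int_0^{t\wedge s}e^{\lambda x}K(t-x)K(s-x)\,dx .
$$

Let $F=\{t_1<\dots<t_n\}\subset(0,\infty)$ and $\pi=(\pi_i)\in\mathbb R^{nd}$. The *potential* $G\pi=\sum_iG(\cdot,t_i)\pi_i$ lies in $\mathcal D$ and satisfies
$$
L(G\pi)(t)=e^{\lambda t}\sum_iK(t_i-t)\pi_i,\qquad \langle L(G\pi),LX\rangle=\sum_i\pi_i\cdot X(t_i).
$$
Hence the matrix $G_F=(G(t_i,t_k))$ is positive definite. Among the elements of $\mathcal D$ with values $x$ on $F$, the potential $G(G_F^{-1}x)$ is the only one of least energy. That energy is $x\cdot G_F^{-1}x$.

In the rest of this section $d=1$. In the scalar case we always replace $a$ by $a+\mu_1$, so that $A=0$ and
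$$
\int_0^tLX\,ds=bX(t)+(a*X)(t).\tag{3.1}
$$

**Lemma 3.1.** *Let $X\in\mathcal D$.*

1. *$\langle LX,X\rangle\ge\varphi(\lambda/2)\|X\|^2$.*
2. *$X^\pm\in\mathcal D$ and $\langle LX^+,LX^-\rangle\le0$. In particular $\mathcal E(|X|)\le\mathcal E(X)$.*
3. *If $X\ge0$, $0\le h\in\mathcal H$ and $Xh=0$, then $\langle LX,h\rangle\le0$.*

*Proof.* Item 1 follows from Plancherel's identity and $\operatorname{Re}\varphi(\lambda/2+i\xi)\ge\varphi(\lambda/2)$.

Let $\nu_n=\nu|_{[0,n]}+bn\delta_n$, with total mass $a_n$, and put $j_n(t)=\int\kappa e^{-\kappa t}\nu_n(d\kappa)$. The bounded operator $L_nX=a_nX-j_n*X$ has symbol $\varphi_n(z)=\int\frac z{z+\kappa}\nu_n(d\kappa)$. For fixed $z$ with $\operatorname{Re}z>0$, the numbers $z$ and $z/(z+\kappa)$ lie in one quadrant. Hence $|\varphi_n|\le\sqrt2|\varphi|$, and $\varphi_n\to\varphi$. It follows that $L_nX\to LX$ for $X\in\mathcal D$, and that $\mathcal KL_nY\to Y$ in $\mathcal H$ for every $Y\in\mathcal H$. By weak compactness, a continuous $Y$ with $\sup_n\|L_nY\|<\infty$ belongs to $\mathcal D$.

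Denote multiplication by $e^{-\lambda t/2}$ with a tilde. Then
$$
\langle L_nX^+,L_nX^-\rangle=\iint\tilde X^+(s)\tilde X^-(t)\Big[\int_0^\infty\tilde j_n(x)\tilde j_n(x+|t-s|)\,dx-a_n\tilde j_n(|t-s|)\Big]ds\,dt .
$$
The bracket is nonpositive, because $\tilde j_n$ is nonincreasing and $\int\tilde j_n\le a_n$. Thus $\|L_nX^\pm\|\le\|L_nX\|$, and item 2 follows in the limit. For item 3, pass to the limit in $\langle L_nX,h\rangle=-\langle j_n*X,h\rangle\le0$. ∎

The approximation also shows that $LX^\pm$ are adapted when $X$ is. Item 2 has three further consequences.

* The least energy extension of nonnegative values is nonnegative.
* The off-diagonal entries of $G_F^{-1}$ are nonpositive: compare the energies of $e_i-e_k$ and $e_i+e_k$.
* For $M>0$, the operator $R_M=(I+M\mathbf G)^{-1}\mathbf G$ preserves positivity. Indeed $R_M\beta$ is the unique minimizer of $\mathcal E(X)+M\|X\|^2_\rho-2\langle\beta,X\rangle_\rho$.

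**Definition 3.2.** A continuous function $h$ on $(0,\infty)$ is *excessive* if it is the pointwise limit of an increasing sequence of potentials $G\pi^n$ with $\pi^n\ge0$.

A nonzero excessive function is positive everywhere, since $G>0$.

**Lemma 3.3.** *For continuous $h$ the following are equivalent:*

(a) *$h$ is excessive;*

(b) *$\sum_i\pi_ih(t_i)\ge0$ for every finitely supported $\pi$ with $G\pi\ge0$;*

(c) *$G_F^{-1}h|_F\ge0$ for every finite $F$.*

*Proof.* The symmetry of $G$ gives (a)⇒(b). For (b)⇒(c), take $\pi=G_F^{-1}e_i$, whose potential is nonnegative.

Assume (c) and put $h_F=G(G_F^{-1}h|_F)$. For $t\notin F$, the potential $h_{F\cup\{t\}}-h_F$ vanishes on $F$ and has nonnegative charge at $t$. It is therefore a nonnegative multiple of the least energy extension of $e_t$. So $h_F$ increases with $F$ and $h_F\le h$. For $s\in F$ we have $h_F(t)\ge h(s)G(t,s)/G(s,s)$. By continuity, $h_{F_n}\uparrow h$ whenever the sets $F_n$ increase to a dense set. ∎

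The next result is a strong maximum principle.

**Lemma 3.4.** *Let $h\in\mathcal X$ be excessive and nonzero. Let $\pi\in\mathcal X$ and $D=\mathbf G\pi$ satisfy $D\ge0$ and $\pi\ge-CD$ for some $C\ge0$. If $\langle\pi,h\rangle_\rho=0$, then $D=0$.*

*Proof.* By Definition 3.2 and dominated convergence, $\langle\pi',h\rangle_\rho\ge0$ for every $\pi'\in\mathcal X$ with $\mathbf G\pi'\ge0$.

Take $M=C+1$ and $R=R_M$. Then $D=R(\pi+MD)\ge RD$. Hence $0\le\mathbf GR^n\pi=R^nD\le D=\mathbf G\pi$ for $n\ge1$. Applying the first observation to $R^n\pi$ and to $\pi-R^n\pi$ gives $\langle R^n\pi,h\rangle_\rho=0$.

Since $\mathbf G$ is bounded and nonnegative, $\|MR\|<1$ and $\mathbf G=\sum_{n\ge1}M^{n-1}R^n$. Therefore $\langle D,h\rangle_\rho=0$, and $h>0$ gives $D=0$. ∎

**Lemma 3.5.** *Let $h=cK+K*q$, where $c\ge0$ and $q$ is completely monotone and locally integrable. Let $\pi$ be a signed measure that is finitely supported or has a $\rho$-density in $\mathcal X$. Put*
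$$
\delta(t)=e^{\lambda t}\int K(s-t)\pi(ds),\qquad S(t)=\int_0^t\delta(s)\,ds .
$$
*If $S\ge0$, then $\int h\,d\pi\ge0$. If also $q\ne0$, equality implies $S\equiv0$. In particular $h$, and so $K$, is excessive.*

*Proof.* The function $\delta$ is continuous at $0$, so $\delta(0)\ge0$. Fubini's theorem gives
$$
\int h\,d\pi=c\,\delta(0)+\int_0^\infty\delta(t)e^{-\lambda t}q(t)\,dt=c\,\delta(0)+\int_0^\infty S(t)\,(-e^{-\lambda t}q(t))'\,dt .
$$
The last weight is nonnegative, and positive everywhere if $q\neq0$. If $\pi$ is finitely supported and $G\pi\ge0$, then $S\ge0$ by (3.1). Lemma 3.3 gives the last claim. ∎

## 4. The state equation and the optimality conditions

For $z\in\mathcal X$ and $\gamma\in\mathcal H$, Picard iteration solves $u=z+K*(f(u)+\gamma)$ uniquely on bounded intervals. Put $v=f(u)+\gamma$ and $X=K*v$. When $f\ne0$, Lemma 3.1(1), applied to $\mathcal K(v1_{[0,t]})$, and the monotonicity of $f$ give
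$$
\varphi(\lambda/2)\|X1_{[0,t]}\|^2\le\langle(f(z)+\gamma)1_{[0,t]},X\rangle .
$$
Hence $\|v\|\le C(1+\|z\|+\|\gamma\|)$. So $\gamma\mapsto v$ is a bijection of $\mathcal A$, and we may use $v$ as the control. Define
$$
\mathcal J(v,z)=\tfrac12\|v-f(u)\|^2+\int\ell(t,u)\,d\rho,\qquad u=z+\mathcal Kv,
$$
and $J(v,y)=\mathbb E\mathcal J(v,y+N)$. By Hypothesis 2.2, $J(v,y)\ge c_1\mathbb E\|v\|^2-C(1+\|y\|_\rho^2)$ for some $c_1>0$.

**Lemma 4.1.** *The functionals $\mathcal J$ and $J$ are $C^1$, with gradients of linear growth. One has*
$$
\nabla_z\mathcal J=\Pi:=\nabla\ell(\cdot,u)-f'(u)\gamma1_{\{t\ne T\}},\qquad \nabla_v\mathcal J=\gamma+\mathcal K^*\Pi .
$$
*Every optimal control satisfies, for almost every $t$,*
$$
\gamma(t)=-\mathbb E\Big[e^{\lambda t}\int K(s-t)\Pi(s)\rho(ds)\,\Big|\,\mathcal F_t\Big].\tag{4.1}
$$

*Proof.* The formulas give the Gâteaux derivatives. They are continuous in norm by dominated convergence, since $f'$ is bounded and continuous and $\nabla\ell$ is Lipschitz. Equation (4.1) says that the derivative of $J$ vanishes on $\mathcal A$. ∎

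**Proposition 4.2.** *If $v^1,v^2$ are optimal for the same $y$, then $\langle\mathbb E\Pi^1-\mathbb E\Pi^2,Qr\rangle_\rho=0$ for all $r\in\mathbb R^m$.*

*Proof.* Define $Z^i\in\mathbb R^m$ by $Z^i\cdot r=\langle\mathbb E\Pi^i,Qr\rangle_\rho$. Let $B$ be a Wiener process independent of $W$. We drive the system by the Wiener process that follows $B$ on $[0,\varepsilon]$ and the increments of $W$ afterwards.

Use $\gamma=0$ on $[0,\varepsilon]$, and let $v^0$ be the resulting value of $v$ there. After time $\varepsilon$ use $v^I(W)$, where $I\in\{1,2\}$ minimizes $Z^i\cdot B(\varepsilon)$. For each frozen path $W|_{[0,\varepsilon]}$ this is an admissible control, so its expected cost is at least $V(y)$.

The resulting state is $u^I+h$, where
$$
h=\int_0^\varepsilon Q(\cdot-s)\,d(B-W)(s)+\int_0^\varepsilon K(\cdot-s)(v^0-v^I)(s)\,ds .
$$
The maps $s\mapsto Q(\cdot-s)$ and $s\mapsto K(\cdot-s)$ are continuous in $\mathcal X$ near $0$. Itô's isometry and the Cauchy–Schwarz inequality give
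$$
h=Q\,(B(\varepsilon)-W(\varepsilon))+o(\sqrt\varepsilon)\quad\text{in }L^2(\Omega;\mathcal X).
$$
The control is free of charge on $[0,\varepsilon]$, so the pathwise cost is at most $\mathcal J(v^I,y+N+h)$. Since $I$ is independent of $W$, Lemma 4.1 yields
$$
V(y)\le V(y)+\mathbb E\min_iZ^i\cdot B(\varepsilon)-\mathbb E\langle\Pi^I,QW(\varepsilon)\rangle_\rho+o(\sqrt\varepsilon).
$$
The third term is $o(\sqrt\varepsilon)$, because $W(\varepsilon)/\sqrt\varepsilon\to0$ weakly in $L^2(\Omega)$. The second equals $-|Z^1-Z^2|\sqrt{\varepsilon/2\pi}$. Hence $Z^1=Z^2$. ∎

## 5. The scalar problem: existence and uniqueness

Let $d=1$. For fixed $y$ we write $J[X]=J(LX,y)$.

**Lemma 5.1.** *For $X^1,X^2\in\mathcal K\mathcal A$, one has $J[X^1\vee X^2]+J[X^1\wedge X^2]\le J[X^1]+J[X^2]$.*

*Proof.* The state costs on the two sides agree. Put $\Delta=X^1-X^2$ and $E=f(u^2)-f(u^1)$. Then $E^+\Delta^-=E^-\Delta^+=0$. Let $w_\pm=L\Delta^\pm+E^\pm$, so that $\gamma^1-\gamma^2=w_+-w_-$.

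The controls corresponding to the maximum and the minimum are $\gamma^2+w_+$ and $\gamma^1-w_+$. The left side minus the right side is therefore $\mathbb E\langle w_+,w_-\rangle$. This is nonpositive by Lemma 3.1(2) and (3). ∎

**Proposition 5.2.** *For every $y$ there is an optimal control. If it is unique for every $y$, then $V\in C^1(\mathcal X)$. In that case $\nabla V(y)=\mathbb E\Pi$, evaluated along the optimal control, and $\nabla V$ has linear growth.*

*Proof.* Take $X_n$ with $J[X_n]\le V(y)+2^{-n}$. By Lemma 5.1, the cost of $X_n\vee\dots\vee X_k$ is at most $V(y)+2^{1-n}$. The corresponding controls are bounded in $\mathcal A$.

As $k\to\infty$ these maxima increase, so they converge in $L^2(\mathbb P\otimes\rho)$ to $\bar X_n=\sup_{k\ge n}X_k$. The controls converge weakly. The state cost converges and the control cost is weakly lower semicontinuous, so $J[\bar X_n]\le V(y)+2^{1-n}$. The same argument for the decreasing sequence $\bar X_n$ shows that $\limsup X_n$ is optimal. Likewise $\liminf X_n$ is optimal.

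Suppose that the optimizer is unique. Then $X_n$ converges to it in $L^2(\mathbb P\otimes\rho)$, being squeezed between two monotone sequences that do. The controls $\gamma_n$ converge weakly and their norms converge, so they converge strongly. By passing to subsequences, every minimizing sequence converges in $\mathcal A$.

Let $v_y$ be the optimal control. Coercivity bounds its norm by $C(1+\|y\|_\rho)$. By Lemma 4.1, $(v_{y_n})$ is minimizing for $y$ when $y_n\to y$. Hence $y\mapsto v_y$ is continuous. The claim now follows from
$$
J(v_{y'},y')-J(v_{y'},y)\le V(y')-V(y)\le J(v_y,y')-J(v_y,y).\qquad∎
$$

**Theorem 5.3.** *Let $d=1$ and assume Hypotheses 2.1 and 2.2. Suppose that one of the following holds for some $r\in\mathbb R^m$.*

(A) *$f=0$, and $Qr$ is excessive and nonzero.*

(B) *$Qr=cK+K*q$, with $c\ge0$ and $q\ne0$ completely monotone and locally integrable.*

*Then for every $y\in\mathcal X$ there is exactly one optimal control, and $V\in C^1(\mathcal X)$.*

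*Proof.* Suppose that there are two optimizers. By Lemma 5.1 their maximum and minimum are optimal, so we may assume $u^1\ge u^2$. Put
$$
D=\mathbb E(u^1-u^2)\ge0,\qquad\pi=\mathbb E(\Pi^2-\Pi^1),\qquad\delta=\mathbb E(\gamma^1-\gamma^2).
$$
By (4.1), $\delta=\mathcal K^*\pi$. By Proposition 4.2, $\langle\pi,Qr\rangle_\rho=0$.

In case (A) we have $D=\mathcal K\delta=\mathbf G\pi$. Also $|\pi|\le CD$, because $\nabla\ell$ is Lipschitz. Lemma 3.4 gives $D=0$.

In case (B), equation (3.1) and the monotonicity of $f$ give
$$
\int_0^t\delta\,ds=bD(t)+(a*D)(t)+\int_0^t\mathbb E\big(f(u^2)-f(u^1)\big)ds\ge bD(t)+(a*D)(t)\ge0 .
$$
By Lemma 3.5 the left side vanishes identically. Hence $D=0$ again.

Thus $u^1=u^2$, and Proposition 5.2 completes the proof. ∎

## 6. Loss of differentiability

In this section $d$ is arbitrary and $f=0$. We begin with a one-dimensional problem whose noise vanishes at the initial time.

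**Lemma 6.1.** *Let $\beta\in L^2(0,T;\mathbb R^d)$ and $\sigma\in L^2(0,T;\mathbb R^m)$. Suppose that $|\beta(t)|^2\ge\beta_0>0$ and $|\sigma(t)|\le Ct$ near $0$. For $R$ large enough, the function*
$$
U(x)=\inf_w\mathbb E\Big[\tfrac12\int_0^T|w|^2dt-R\Big(1+\Big(x+\int_0^T\beta\cdot w\,dt+\int_0^T\sigma\cdot dW\Big)^2\Big)^{1/2}\Big]
$$
*satisfies $U(x)\le U(0)-|x|$. Here $w$ ranges over adapted square integrable processes.*

*Proof.* Approximate $|\beta|$ and $|\sigma|$ in $L^2$ by smooth positive functions $b_n$ and $s_n$, keeping the directions of $\beta$ and $\sigma$. We can arrange that $b_n^2\ge\beta_0$ and $s_n\le C_1(t+1/n)$ on a fixed interval $[0,t_0]$. The terminal cost is Lipschitz, so the corresponding values converge to $U$.

By the classical theory of uniformly parabolic equations [7, 12], the approximate value function is the smooth solution of
$$
\partial_tU_n+\tfrac12s_n^2\partial_x^2U_n-\tfrac12b_n^2(\partial_xU_n)^2=0,\qquad U_n(T,x)=-R\sqrt{1+x^2},
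$$
with bounded space derivatives. It is even in $x$, and it is concave as an infimum of concave functions. Hence $p=-\partial_xU_n$ is odd and nondecreasing in $x$, and
$$
p_t+\tfrac12s_n^2p_{xx}+b_n^2pp_x=0 .\tag{6.1}
$$
On $x\ge0$ the last term is nonnegative. Comparison with the heat equation gives, for $x\ge0$,
$$
p(t_0,x)\ge R\,\mathbb E\vartheta(x+\zeta_n)\ge cR\min(x,1).
$$
Here $\vartheta(x)=x/\sqrt{1+x^2}$, the variable $\zeta_n$ is centred Gaussian with bounded variance, and $c>0$ does not depend on $n$ or $R$.

Choose a smooth concave function $\Psi$ on $[0,\infty)$ with $\Psi(\xi)=2\xi$ near $0$ and $\Psi=1$ on $[1,\infty)$. Then $(\Psi-\xi)\Psi'\ge0$, and $\Psi''\ge-C_2\Psi$ for some $C_2$. Put
$$
\underline p(t,x)=e^{Mt}\Psi(\xi),\qquad\xi=\frac x{\beta_0(t+1/n)},\qquad M=\frac{C_1^2C_2}{2\beta_0^2}.
$$
On $[0,t_0]\times[0,\infty)$, the left side of (6.1) evaluated at $\underline p$ is at least
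$$
e^{Mt}\Big[M\Psi+\frac{C_1^2}{2\beta_0^2}\Psi''+\frac{(\Psi-\xi)\Psi'}{t+1/n}\Big]\ge0 .
$$
Both $p$ and $\underline p$ vanish at $x=0$. For $R$ large, independently of $n$, we have $\underline p(t_0,\cdot)\le p(t_0,\cdot)$. By comparison, $p(0,x)\ge1$ for $x\ge\beta_0/n$. Integrate in $x$ and let $n\to\infty$. ∎

**Definition 6.2.** A vector $\pi\in\mathbb R^{nd}$ on $F=\{t_1<\dots<t_n\}$ is *stable* if $X=G\pi$ vanishes at no point of $F$ and there are symmetric matrices $c_i$ such that
$$
\pi_i+c_iX(t_i)=0\quad(i<n),\qquad\mathcal E(Y)+\sum_iY(t_i)\cdot c_iY(t_i)>0\quad(0\ne Y\in\mathcal D).
$$

The second condition says that $G_F^{-1}+\operatorname{diag}(c_i)$ is positive definite. Stability is preserved if we add dates before $t_n$ at which $X\neq0$, with $\pi_i=0$ and $c_i=0$.

**Lemma 6.3.** *Let $X_i=(G\pi)(t_i)\ne0$ for all $i$, and put $\omega_{ik}=-X_i\cdot(G_F^{-1})_{ik}X_k$. If*
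$$
\sum_{i<k}\omega_{ik}(\chi_i-\chi_k)^2>0\quad\text{for all nonconstant }\chi\in\mathbb R^n,\tag{6.2}
$$
*then $\pi$ is stable.*

*Proof.* Choose symmetric $c_i$ with $c_iX_i=-\pi_i$ for $i<n$ and $c_nX_n=X_n-\pi_n$. On vectors of the form $(\chi_iX_i)_i$, the quadratic form of $G_F^{-1}+\operatorname{diag}(c_i)$ equals the sum in (6.2) plus $\chi_n^2|X_n|^2$. So it is positive definite on that subspace. Adding to each $c_i$ a large multiple of the projection onto $X_i^\perp$ makes it positive definite on $\mathbb R^{nd}$. ∎

We call $F$ *separating* if restriction to $F$ is injective on the linear span of the columns of $K$ and $Q$.

**Proposition 6.4.** *Suppose that the structure condition fails. Suppose also that there is a stable $\pi$ on a separating set $F$ with $\sum_iQ(t_i)^\top\pi_i=0$. Then there are an admissible cost, a vector $e\in\mathbb R^d$ and a constant $C$ such that*
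$$
V(\theta Ke)\le V(0)-|\theta|+C\theta^2\qquad(\theta\in\mathbb R).\tag{6.3}
$$
*The running cost is a bounded time-dependent quadratic form that vanishes after $T=t_n$. The terminal cost is $\Phi(u)=-R\sqrt{1+(\xi\cdot u)^2}$ for some $R>0$ and $\xi\in\mathbb R^d$.*

*Proof. First step: perturbation of $\pi$.* Put $\xi=\pi_n+c_nX(t_n)$. Since the potential does not vanish on $F$, for $\pi'$ near $\pi$ we can choose symmetric matrices $c_i(\pi')$, continuous in $\pi'$ and equal to $c_i$ at $\pi$, such that
$$
\pi'_i+c_i(\pi')(G\pi')(t_i)=\xi1_{\{i=n\}} .\tag{6.4}
$$
The positivity in Definition 6.2 persists near $\pi$.

Some column of $K$ is not a combination of the columns of $Q$. The same is true on $F$, because $F$ is separating. After a small change of $\pi$ within the kernel of $\pi'\mapsto\sum_iQ(t_i)^\top\pi'_i$, we may therefore assume $\sum_iK(t_i)\pi_i\ne0$.

*Second step: choice of the running cost.* Let $\mathcal Y=L^2((0,1);\mathbb R^{nd})\times\mathbb R^d$. For small $\varepsilon\ge0$ put
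$$
\iota h=\big((h(t_i-\varepsilon\,\cdot))_{i\le n},\,h(T)\big)\in\mathcal Y,
$$
$$
\mathbf K_t=\iota K(\cdot-t),\qquad\mathbf Q_t=\iota Q(\cdot-t),\qquad\Gamma_t=\int_t^Te^{\lambda s}\mathbf K_s\mathbf K_s^*\,ds .
$$
Let $c$ act by the blocks $c_i(\pi')$ on the first factor of $\mathcal Y$, and by zero on the second.

Since $G$ is continuous, $\Gamma_0$ is norm continuous in $\varepsilon$. The nonzero spectrum of $c\Gamma_0$ is that of the compact self-adjoint operator $(\iota\mathcal K)^*c\,\iota\mathcal K$. So, for $\varepsilon$ small and $\pi'$ near $\pi$, stability gives
$$
\|\gamma\|^2+\langle c\,\iota\mathcal K\gamma,\iota\mathcal K\gamma\rangle\ge c_2\|\gamma\|^2\tag{6.5}
$$
with $c_2>0$. Restricting (6.5) to controls supported in $[t,T]$ shows that $I+c\Gamma_t$ is invertible. Define
$$
P_t=(I+c\Gamma_t)^{-1}c,\qquad\Lambda_t=(I+c\Gamma_t)^{-1}(0,\xi),
$$
$$
\beta(t)=e^{\lambda t/2}\mathbf K_t^*\Lambda_t,\qquad\sigma(t)=\mathbf Q_t^*\Lambda_t .
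$$

When $\varepsilon=0$, equation (6.4) gives $\sigma(0)=\sum_iQ(t_i)^\top\pi'_i$ and $\beta(0)=\sum_iK(t_i)\pi_i'$. Because $F$ is separating, the first of these linear maps is onto $\mathcal V=\{r:Qr\equiv0\}^\perp$.

For $\varepsilon>0$, the vector $\sigma(0)$ still belongs to $\mathcal V$. It is continuous in $\pi'$ and converges uniformly near $\pi$ as $\varepsilon\to0$. Brouwer's theorem therefore provides $\varepsilon>0$ and $\pi'$ with $\sigma(0)=0$ and $\beta(0)\ne0$. Fix them. Near $t=0$ the functions $\beta$ and $\sigma$ are Lipschitz, so Lemma 6.1 applies to them.

Take $R$ from that lemma, $\Phi$ as in the statement, and
$$
\ell(t,u)=\frac{e^{\lambda t}}{2\varepsilon}\sum_i1_{(t_i-\varepsilon,t_i)}(t)\,u\cdot c_i(\pi')u\qquad(t\neq T).
$$
The running cost equals $\frac12\langle c\,\iota u,\iota u\rangle$. By (6.5) this cost is admissible.

*Third step: reduction to one dimension.* The control after $T$ may be taken to be zero. Let
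$$
M_t=\iota y+\int_0^t\mathbf K_s\gamma\,ds+\int_0^t\mathbf Q_s\,dW,
$$
so that $M_T=\iota u$. The operator $P_t$ is symmetric, $P_T=c$, $\Lambda_T=(0,\xi)$, and
$$
\dot P=e^{\lambda t}P\mathbf K\mathbf K^*P,\qquad\dot\Lambda=e^{\lambda t}P\mathbf K\mathbf K^*\Lambda .
$$
Put $w=e^{-\lambda t/2}\gamma+e^{\lambda t/2}\mathbf K^*PM$. The map $\gamma\mapsto w$ is a bijection of the adapted square integrable processes. Indeed, inverting it requires solving a linear equation for $M$ with an integrable coefficient. Itô's formula gives
$$
\mathbb E\Big[\int_0^Te^{-\lambda t}|\gamma|^2dt+\langle cM_T,M_T\rangle\Big]=\langle P_0\iota y,\iota y\rangle+\int_0^T\operatorname{Tr}(\mathbf Q^*P\mathbf Q)\,dt+\mathbb E\int_0^T|w|^2dt,
$$
$$
\xi\cdot u(T)=\langle\Lambda_0,\iota y\rangle+\int_0^T\beta\cdot w\,dt+\int_0^T\sigma\cdot dW .
$$
Consequently
$$
V(y)=\tfrac12\langle P_0\iota y,\iota y\rangle+U(\langle\Lambda_0,\iota y\rangle)+\text{const}.
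$$
Choose $e$ with $\beta(0)\cdot e=1$. Then $\langle\Lambda_0,\iota Ke\rangle=1$, and Lemma 6.1 gives (6.3). ∎

The corner lies along a whole hyperplane of data $y$, transversal to the control direction $Ke$. Under the structure condition one has $\beta=e^{\lambda t/2}r^\top\sigma$, so this mechanism cannot occur.

## 7. Necessary conditions on the noise

**Theorem 7.1.** *Assume Hypothesis 2.1 with $d=1$ and $f=0$. The following are equivalent.*

1. *For some $r\in\mathbb R^m$, the function $Qr$ is excessive and nonzero.*
2. *For every admissible cost and every $y$, there is exactly one optimal control.*
3. *For every admissible cost, $V\in C^1(\mathcal X)$.*
4. *For every admissible cost, $\theta\mapsto V(\theta K)$ is differentiable at $0$.*

*Proof.* Theorem 5.3 and Proposition 5.2 give 1⇒2⇒3, and 3⇒4 is clear.

Suppose that 1 fails. Since $K$ is excessive, the structure condition fails. Let $F_n$ be finite sets increasing to a dense subset of $(0,\infty)$. They are separating for large $n$. By Stiemke's alternative for the matrix $G_{F_n}^{-1}Q|_{F_n}$, one of the following holds:

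(i) there is $x$ with positive entries such that $(Q|_{F_n})^\top G_{F_n}^{-1}x=0$;

(ii) there is $r_n$ such that $G_{F_n}^{-1}Q|_{F_n}r_n$ is nonnegative and nonzero.

Assume that (ii) holds for all large $n$. We may take $r_n$ to be unit vectors in $\{r:Qr\equiv0\}^\perp$. Let $r$ be a limit point, so that $Qr\neq0$. On $F_n$, the function $Qr_n$ agrees with the potential of a nonnegative charge. It therefore satisfies condition (c) of Lemma 3.3 on every subset of $F_n$. By continuity, $Qr$ satisfies (c) on every finite set. Thus $Qr$ is excessive, a contradiction.

Hence (i) holds for some separating $F=F_n$. Put $\pi=G_F^{-1}x$. The weights $\omega_{ik}$ of Lemma 6.3 are nonnegative. Their graph is connected: otherwise $G_F^{-1}$, and hence $G_F$, would be block diagonal, whereas $G>0$. So (6.2) holds and $\pi$ is stable. Proposition 6.4 shows that 4 fails. ∎

For systems, the potential can turn around the origin without vanishing. This removes the sign constraint that makes the scalar problem regular.

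**Theorem 7.2.** *Assume Hypothesis 2.1 with $m=d\ge2$. Suppose moreover that:*

* *$K_j(t)\to0$ as $t\to\infty$, and the ratios $K_j/K_l$ are bounded;*
* *$Q$ is real analytic on $(0,\infty)$, and $Q(t)$ is invertible for large $t$;*
* *$Q(t+s)Q(t)^{-1}\to I$ as $t\to\infty$, for each $s\ge0$.*

*If the structure condition fails, then (6.3) holds for some admissible cost and some $e$. In particular $V$ is not differentiable in the control direction $Ke$.*

*Proof.* We use eight dates $t_i=\tau+s_i$. The charges $\pi_1,\dots,\pi_8$ have first two coordinates
$$
(1,0),\ (1,1),\ (0,1),\ (-1,1),\ (-1,0),\ (-1,-1),\ (0,-1),\ (1,-1),
$$
and their other coordinates are zero. They sum to zero. For consecutive charges, all the products $\pi_i^j\pi_{i+1}^j$ are nonnegative and one is positive.

As $\tau\to\infty$, the $j$-th component of $e^{-\lambda\tau}G_F$ converges to the matrix
$$
\Gamma_{ik}=e^{\lambda(s_i\wedge s_k)}g_j(|s_i-s_k|),\qquad g_j(s)=\int_0^\infty e^{-\lambda x}K_j(x)K_j(x+s)\,dx .
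$$
The functions $g_j$ are positive, nonincreasing, mutually comparable, and tend to $0$. We verify (6.2) for these limit matrices. Let $D_i=s_{i+1}-s_i$, and consider the regime
$$
D_1\to\infty,\qquad g_1(D_{i+1})/g_1(D_i)\to0 .
$$

Fix a component $j$, omit it from the notation, and put $\Sigma=\Gamma^{-1}$. We have $\operatorname{diag}(e^{-\lambda s_i})\Gamma=g(0)I+o(1)$. Hence
$$
(\Gamma\pi)_i=e^{\lambda s_i}(g(0)\pi_i+o(1)),\qquad\Sigma_{kk}=e^{-\lambda s_k}(1+o(1))/g(0).
$$
The off-diagonal entries of $\Sigma$ are nonpositive, by Section 3 and passage to the limit. For $i\ne k$, the identity $\Gamma\Sigma=I$ therefore reads
$$
\sum_{l\ne k}\Gamma_{il}|\Sigma_{lk}|=\Gamma_{ik}\Sigma_{kk}.\tag{7.1}
$$
Keeping only the term $l=i$, and using symmetry, we find
$$
|\Sigma_{ik}|\le Ce^{-\lambda(s_i\vee s_k)}g(|s_k-s_i|).
$$
Now let $k=i+1$ and $l\notin\{i,k\}$. One of the distances from $s_l$ to $s_i$ and $s_k$ exceeds $D_i$, and the other tends to infinity. The term $l$ in (7.1) is thus $o(e^{-\lambda D_i}g(D_i))$. It follows that
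$$
|\Sigma_{i,i+1}|=(1+o(1))\,e^{-\lambda s_{i+1}}g(D_i)/g(0)^2 .
$$
Summing over the components, we obtain for some $c>0$
$$
\omega_{i,i+1}\ge c\,e^{\lambda s_i}g_1(D_i),\qquad|\omega_{ik}|\le Ce^{\lambda s_i}g_1(D_{k-1})\quad(k>i+1).
$$
Hence $|\omega_{ik}|=o(\omega_{l,l+1})$ whenever $k>i+1$ and $i\le l<k$. For $l<k-1$ this follows from the choice of the gaps. For $l=k-1$ it follows from the factor $e^{-\lambda(s_{k-1}-s_i)}$. Since
$$
(\chi_i-\chi_k)^2\le7\sum_{i\le l<k}(\chi_l-\chi_{l+1})^2,
$$
condition (6.2) holds for suitable $s_i$. Fix them.

The hypotheses of Lemma 6.3 are open in $(G_F,\pi)$ and invariant under rescaling of $G_F$. Moreover
$$
\sum_i\big(Q(\tau+s_i)Q(\tau)^{-1}\big)^\top\pi_i\to\sum_i\pi_i=0 .
$$
For large $\tau$, a small change of $\pi_8$ therefore gives a stable vector with $\sum_iQ(t_i)^\top\pi_i=0$.

The potential does not vanish near $t_8$. Since $K$ and $Q$ are analytic, adding finitely many dates just before $t_8$ makes $F$ separating. Proposition 6.4 applies. ∎

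Fractional noise with Hurst index $H\in(0,1)$ corresponds, in the Mandelbrot–Van Ness representation, to $k(t)=t^{H-1/2}$ and $Q=(K*k)'$, up to a constant factor. This $Q$ is analytic on $(0,\infty)$. It lies in $\mathcal H$ whenever $H\ge1/2$. For $a(t)=t^{-\alpha}$ and $b=0$, it does so exactly when $\alpha+H>1$.

**Corollary 7.3.** *Let each coordinate be driven by an independent fractional noise of index $H$, with nonzero intensity. Assume Hypothesis 2.1 and $f=0$.*

1. *If $d=1$, the four properties of Theorem 7.1 hold if and only if $H\ge1/2$.*
2. *Let $d\ge2$. Suppose either that $a(t)=t^{-\alpha}/\Gamma(1-\alpha)$, $b=0$ and all $\mu_j>0$, or that $a=0$, $b=1$ and $A=-\mu I$ with $\mu>0$. For every $H\neq1/2$, some admissible cost has a nondifferentiable value function.*

*Proof.* For $H\ge1/2$, either $Q=K$ or $Q=K*k'$ with $k'$ completely monotone. Lemma 3.5 applies.

Let $H<1/2$. Since $\int_0^tQ>0$, the function $-Q$ is not excessive. If $Q$ were excessive, it would be nonnegative and would dominate a positive multiple of some $G(\cdot,t_1)$. As $K$ is nonincreasing, it would dominate a positive multiple of $K$ on $[t_1,\infty)$. Then $\hat Q(z)/\hat K(z)$ would be bounded away from zero for $0<z\le1$. But this ratio is a constant times $z^{1/2-H}$. This proves item 1.

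For item 2, put $\alpha=1$ in the second case. Up to constants, the entries of $K$ and $Q$ are $t^{p-1}E_{\alpha,p}(-\mu_jt^\alpha)$, with $p=\alpha$ and $p=\alpha+H-1/2$ respectively. By the asymptotics of Mittag-Leffler functions [9], $Q_j(t)\sim c_jt^{H-3/2}$ at infinity, with $c_j\ne0$. For $\alpha<1$ we also have $K_j\asymp\min(t^{\alpha-1},t^{-1-\alpha})$. For $\alpha=1$, the $K_j$ all equal $e^{-\mu t}$. The ratio $\hat Q_j/\hat K_j$ is not constant, so the structure condition fails and Theorem 7.2 applies. ∎

**Remark 7.4** (thermal noise). Let $\eta$ be a scalar stationary Gaussian noise whose covariance is nonzero, completely monotone, locally integrable and tends to zero. A white component is allowed. Then its innovation kernel has the form $c\delta_0+q$ with $q\neq0$ completely monotone (cf. [14]), so case (B) of Theorem 5.3 applies.

Indeed, the spectral density is a Stieltjes function of $\xi^2$. By [15, Theorems 6.10 and 7.3] it has the form
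$$
C\exp\int_0^\infty\Big(\frac1{\xi^2+s}-\frac1{1+s}\Big)\theta(s)\,ds,\qquad0\le\theta\le1 .
$$
Its outer factor is
$$
\sqrt C\exp\int_0^\infty\Big(\frac1{z+\kappa}-\frac\kappa{1+\kappa^2}\Big)\theta(\kappa^2)\,d\kappa,
$$
which is a nonconstant Stieltjes function of $z$, and so equals $c+\hat q(z)$.

**Remark 7.5.** Item 2 of Corollary 7.3 carries over to the time-fractional heat equation on a bounded domain, with Dirichlet conditions, distributed control, and noise diagonal in the eigenbasis. Choose a cost that depends on two forced modes only. The other modes and their noises do not affect the value. The thermal index $H=1-\alpha/2$ is included.

## 8. The stationary Hamilton–Jacobi–Bellman equation and the synthesis

Let $d=1$, $\Phi=0$ and $\ell=\ell(u)$. We may then take $\mathcal X=\mathcal H$. Let $S_t$ be the left shift on $\mathcal H$. For a control $\gamma$, with $v=f(u)+\gamma$, define the forward curve
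$$
\mathbf x(t)=S_ty+\int_0^tS_{t-s}K\,v(s)\,ds+\int_0^tS_{t-s}Q\,dW(s).
$$
It is continuous in $L^2(\Omega;\mathcal H)$, and it is the datum of the problem restarted at time $t$.

**Theorem 8.1.** *In this stationary setting assume the hypotheses of Theorem 5.3, and put $p(x)=\langle\nabla V(x),K\rangle$. For all $y\in\mathcal H$, $\gamma\in\mathcal A$ and $\tau>0$,*
$$
V(y)=e^{-\lambda\tau}\mathbb EV(\mathbf x(\tau))+\mathbb E\int_0^\tau e^{-\lambda t}\Big(\ell(u)+\tfrac12\gamma^2-\tfrac12|\gamma+p(\mathbf x)|^2\Big)dt .\tag{8.1}
$$
*For $\gamma=0$, this says that $V$ is a mild solution of (HJB). Moreover, the fundamental relation*
$$
\mathbb J=V(y)+\tfrac12\mathbb E\int_0^\infty e^{-\lambda t}|\gamma(t)+p(\mathbf x(t))|^2dt\tag{8.2}
$$
*holds. The closed loop equation $\gamma(t)=-p(\mathbf x(t))$ has exactly one solution in $\mathcal A$, and this solution is the optimal control.*

*Proof. First step: the optimal control is a feedback.* Given $\mathcal F_t$, the continuation of any control is admissible for the datum $\mathbf x(t)$. Its conditional cost is therefore at least $V(\mathbf x(t))$.

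Conversely, $V=\inf_nJ(v_n,\cdot)$ for a countable dense set $\{v_n\}\subset\mathcal A$. An $\mathcal F_t$-measurable choice of $n$ gives continuations that are arbitrarily close to optimal. So the continuation of the optimal control is almost surely optimal for $\mathbf x(t)$. Along it we have
$$
V(y)=\mathbb E\Big[\int_0^te^{-\lambda s}\big(\ell(u)+\tfrac12\gamma^2\big)ds+e^{-\lambda t}V(\mathbf x(t))\Big].\tag{8.3}
$$
Proposition 5.2 gives $\nabla V(\mathbf x(t))=\mathbb E[S_t\Pi\mid\mathcal F_t]$. Then (4.1) reads $\gamma(t)=-p(\mathbf x(t))$.

*Second step: arbitrary controls.* Fix $\gamma\in\mathcal A$, and put $\varepsilon=\tau/n$ and $t_k=k\varepsilon$. On $[t_k,t_{k+1})$, let $u^n,v^n,\mathbf x^n$ be the optimal processes restarted from $\mathbf x(t_k)$ with the same noise. They are well defined because $y\mapsto v_y$ is continuous. With $e^n=v^n-v$, on this interval we have
$$
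\mathbf x^n(t)-\mathbf x(t)=\int_{t_k}^tS_{t-s}K\,e^n(s)\,ds,\qquad u^n(t)-u(t)=\int_{t_k}^tK(t-s)e^n(s)\,ds,
$$
$$
e^n=f(u^n)-f(u)-p(\mathbf x^n)-\gamma .
$$
Let $|\cdot|_2$ denote the norm of $L^2([0,\tau]\times\Omega)$. The first two identities give
$$
|\mathbf x^n-\mathbf x|_2+|u^n-u|_2\le C\sqrt\varepsilon\,|e^n|_2 .
$$
Since $p$ has linear growth, the third gives $|e^n|_2\le C+C\sqrt\varepsilon\,|e^n|_2$. Hence $e^n$ is bounded, and in $L^2$
$$
\mathbf x^n\to\mathbf x,\qquad u^n\to u,\qquad e^n\to-(\gamma+p(\mathbf x)).
$$

Apply (8.3) on each interval and sum:
$$
\begin{aligned}
V(y)-e^{-\lambda\tau}\mathbb EV(\mathbf x(\tau))={}&\mathbb E\int_0^\tau e^{-\lambda t}\big(\ell(u^n)+\tfrac12p(\mathbf x^n)^2\big)dt\\
&+\sum_{k=1}^ne^{-\lambda t_k}\mathbb E\big[V(\mathbf x^n(t_k-))-V(\mathbf x(t_k))\big].
\end{aligned}
$$
The last sum equals $\mathbb E\int_0^\tau p^ne^n\,dt$, where for $t\in[t_{k-1},t_k)$
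$$
p^n(t)=e^{-\lambda t_k}\int_0^1\big\langle\nabla V\big((1-\theta)\mathbf x(t_k)+\theta\mathbf x^n(t_k-)\big),S_{t_k-t}K\big\rangle\,d\theta .
$$
The gradient $\nabla V$ is continuous with linear growth, so $p^n\to e^{-\lambda t}p(\mathbf x)$ in $L^2$. Letting $n\to\infty$ gives (8.1).

*Third step: infinite horizon.* We have
$$
e^{-\lambda\tau}\mathbb E\|\mathbf x(\tau)\|^2\le3\,\mathbb E\int_\tau^\infty e^{-\lambda t}\big(y^2+(K*|v|)^2+N^2\big)dt\to0 .
$$
Since $|V(x)|\le C(1+\|x\|^2)$, letting $\tau\to\infty$ in (8.1) gives (8.2). Thus a control in $\mathcal A$ solves the closed loop equation exactly when it is optimal. By Theorem 5.3 there is exactly one such control. ∎

## References

[1] E. Abi Jaber, E. Miller, H. Pham, Linear-quadratic control for a class of stochastic Volterra equations: solvability and approximation, Ann. Appl. Probab. 31 (2021).

[2] G. Bolli, F. de Feo, Optimal control of stochastic Volterra integral equations with completely monotone kernels and stochastic differential equations on Hilbert spaces with unbounded control and diffusion operators, arXiv:2602.17578.

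[3] S. Bonaccorsi, F. Confortola, E. Mastrogiacomo, Optimal control for stochastic Volterra equations with completely monotone kernels, SIAM J. Control Optim. 50 (2012).

[4] F. Confortola, E. Mastrogiacomo, Feedback optimal control for stochastic Volterra equations with completely monotone kernels, Math. Control Relat. Fields 5 (2015).

[5] J. Dianetti, G. Ferrari, M. Fischer, M. Nendel, Submodular mean field games: existence and approximation of solutions, Ann. Appl. Probab. 31 (2021).

[6] S. Federico, G. Ferrari, M. Rosestolato, Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control, preprint, 2024.

[7] W. H. Fleming, H. M. Soner, Controlled Markov Processes and Viscosity Solutions, 2nd ed., Springer, 2006.

[8] M. Fuhrman, G. Tessitore, Infinite horizon backward stochastic differential equations and elliptic equations in Hilbert spaces, Ann. Probab. 32 (2004).

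[9] R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, Mittag-Leffler Functions, Related Topics and Applications, Springer, 2014.

[10] F. Gozzi, F. Masiero, Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing, SIAM J. Control Optim. 55 (2017).

[11] Y. Han, Y. Hu, J. Song, Maximum principle for general controlled systems driven by fractional Brownian motions, Appl. Math. Optim. 67 (2013).

[12] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., 1968.

[13] E. Mastrogiacomo, Infinite horizon stochastic optimal control for Volterra equations with completely monotone kernels, arXiv:1401.5484.

[14] Y. Okabe, On KMO-Langevin equations for stationary Gaussian processes with T-positivity, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 33 (1986).

[15] R. L. Schilling, R. Song, Z. Vondraček, Bernstein Functions, 2nd ed., De Gruyter, 2012.

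[16] D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978).

[17] F. Viens, J. Zhang, A martingale approach for fractional Brownian motions and related path dependent PDEs, Ann. Appl. Probab. 29 (2019).

[18] V. Vigon, Simplifiez vos Lévy en titillant la factorisation de Wiener–Hopf, thesis, INSA de Rouen, 2002.

[19] Optimal control and mean field games in weak formulation for stochastic Volterra equations, arXiv:2612.22430.
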